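\documentclass{article}
\usepackage{a4wide,cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tm}{T_\mathrm{m}}
\newcommand{\qm}{q_\mathrm{m}}
\newcommand{\Jv}{J_\mathrm{v}}
\newcommand{\Jc}{J_\mathrm{c}}
\newcommand{\he}{h_\mathrm{eff}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\gs}{\nabla_{\!\mathrm{s}}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{$p>2$ spherical spin glasses under slow demagnetization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the Langevin dynamics of the spherical $p$-spin glass with a field $h$ and an $r$-spin ferromagnetic coupling $J_0$, at positive temperature and with the thermodynamic limit taken first. We prove an upper bound on the long time magnetization that holds for every history of temperature, field and coupling (the last two non-negative) from a disorder-independent start. In an explicit glassy range $M_*(T)<M<M_+(T)$, where $M_*\propto T^{1/p}$, a slowly decreasing field attains this bound. The resulting equation of state, $h+J_0M^{r-1}=\Jv M^{p-1}$, is independent of temperature and differs from that of the marginally stable one-step solution. For $r\geqslant p$ we prove that the ferromagnetic spinodal of Gillin and Sherrington is the exact dynamic boundary. For $r<p$ it is not: a glassy ferromagnet persists at arbitrarily weak $J_0>0$ if the temperature is low enough.
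\end{abstract}

\section{Introduction}

The spherical spin glass with $p>2$ body interactions \cite{cs,chs} is the standard mean field model of a glass that fails to equilibrate. Its long time behaviour is usually computed from an aging \textsl{ansatz} \cite{ck,cgg}, which leads to the equations of one-step replica symmetry breaking supplemented by marginal stability (MS). Hertz, Sherrington and Nieuwenhuizen \cite{hsn} applied this prescription with a two-spin ferromagnetic coupling, and Gillin and Sherrington \cite{gs} with an $r$-spin coupling. The latter found a glassy ferromagnet only for $r<p$, and for $r=p$ a spinodal line that is vertical below a temperature $\Tm$, at a coupling we call $\Jv$.

For $r>2$ the transition is first order, and a ferromagnet has to be prepared. A dynamic spinodal should therefore tell us for which couplings some preparation leaves a permanent magnetization. Existing theorems do not settle this. The mean field equations of motion are established \cite{bdg}, and in a field they have been solved at high temperature or strong field \cite{zamfir}. Without a field, the threshold energy is known in the low temperature limit \cite{sellke}, and the dynamics is known to avoid stable minima \cite{hs:wells}. Dependence on the thermal history has been found in other models by heuristic and numerical methods \cite{mrt,ffr}.

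Here we bound the long time magnetization for all histories, and show that under the conditions below a slow reduction of the field attains the bound. No \textsl{ansatz} is used. There are three consequences.
\begin{itemize}
\item[(i)] For $T<\Tm$ and $M_*(T)<M<M_+(T)$, the slowly demagnetized glass obeys $h+J_0M^{r-1}=\Jv M^{p-1}$. At the same effective field the MS solution has a strictly smaller magnetization.
\item[(ii)] For $r\geqslant p$ and every $T>0$, the spinodal of \cite{gs} separates the couplings at which every history loses its magnetization in zero field from those at which some history keeps it.
\item[(iii)] For $r<p$, slow demagnetization leaves the remanent magnetization $(J_0/\Jv)^{1/(p-r)}$ whenever this lies between $M_*$ and $M_+$. The glassy ferromagnet thus reaches down to couplings of order $T^{1-r/p}$, whereas its MS boundary stays away from $J_0=0$.
\end{itemize}
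When the bound lies in $(0,M_*]$ we do not determine whether it is attained.

The main step is a lower bound on the free energy of every state that the dynamics can reach. It comes from the second law, applied along a heating path on which $h\propto T^{(p-1)/p}$. Several ingredients have precedents. Lemma~\ref{energy} is a fixed-magnetization form of the algorithmic energy threshold \cite{subag,ams,hs:alg}, in which the exponent in (i) is implicit at $T=0$. Our heating path amounts to changing the radius of the sphere, the variable used in Subag's algorithm \cite{subag}. The control of fluctuation-dissipation violations by entropy production is due to \cite{cdk}, and the description of long times by TAP equations was developed in \cite{biroli}.

\section{The model}

Fix integers $p\geqslant3$ and $r\geqslant2$, and put $\xi(q)=\frac12J^2q^p$ with $J>0$. On $\mathbb R^N$ we use $\ip xy=N^{-1}\sum_ix_iy_i$, with its norm $|\cdot|$ and gradient $\nabla$. The spins obey $|\phi|=1$, the magnetization is $M=\ip\phi\one$ with $\one=(1,\ldots,1)$, and
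\begin{gather}
\cH=-N\Big[u_N(\phi)+hM+\frac{J_0}{r}M^r\Big],\qquad
u_N(\phi)=\frac{J}{\sqrt{2N^{p+1}}}\sum_{i_1,\ldots,i_p}g_{i_1\ldots i_p}\phi_{i_1}\cdots\phi_{i_p}\,,
\end{gather}
where the $g_{i_1\ldots i_p}$ are independent standard Gaussians. This is the model of \cite{gs} with a field added and with repeated indices allowed, so that $u_N$ is isotropic. At temperature $T=1/\beta$ the Langevin equation is
\begin{gather}
d\phi=\big[\nabla u_N(\phi)+\he\one-\mu\phi\big]dt+\sqrt{2T}\,\big(dB-\ip\phi{dB}\phi\big)\,,\label{langevin}\\
\he=h+J_0M^{r-1},\qquad \mu=(1-1/N)T+pu_N+\he M\,,\notag
\end{gather}
where $B$ has independent standard Brownian coordinates.

A \emph{protocol} consists of a number $M_0\in[0,1)$ and functions $T(t)$, $h(t)\geqslant0$ and $J_0(t)\geqslant0$, with $\inf T>0$. The functions are right-continuous, Lipschitz apart from finitely many jumps, and eventually constant. The initial state is independent of the disorder and has density proportional to $\exp[NMM_0/(1-M_0^2)]$, so its magnetization tends to $M_0$. Protocols do not depend on $N$, and we always let $N\to\infty$ first. Constants $K$ are independent of $N$ and uniform for $(T,h,J_0)$ in compact sets with $T>0$.

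\section{Replica theory}

This section defines the functions that appear in the results. It takes the form of the replica symmetric (RS) equations from \cite{cs}, but involves only algebra. For $0\leqslant q<1$ let
\begin{gather}
\chi=\beta(1-q),\qquad \zeta=\chi^2\xi''(q),\qquad \lambda=\frac1\chi+\chi\xi''(q),\qquad
\psi_T(q)=\frac1\chi+\beta\big[\xi'(1)-\xi'(q)\big]\,,
\end{gather}
so that $\psi_T'=\beta(1-\zeta)/\chi^2$. Almeida--Thouless stability means $\zeta\leqslant1$. The function $\zeta$ increases up to $\qm=(p-2)/p$ and then decreases. Its maximum is $(\Tm/T)^2$, where $\Tm=(2/p)\sqrt{\xi''(\qm)}$. For $T\leqslant\Tm$ let $q_-\leqslant\qm\leqslant q_+$ be the roots of $\zeta=1$.

In a total field $h$ the RS equations are
\begin{gather}
M=\chi h\,,\qquad q=M^2+\chi^2\xi'(q)\:.\label{RS}
\end{gather}
They give $M^2=q[1-\zeta/(p-1)]$ and $h^2=q/\chi^2-\xi'(q)$. The $q$-derivatives of these expressions are $1-\zeta+2\beta\chi\xi'(q)$ and $(1-\zeta)/\chi^2+2\beta q/\chi^3$, both positive where $\zeta\leqslant1$. For $M>0$ we also have
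\begin{gather}
\frac{M^{2(r-1)}}{h^2}=\frac{q^{r-p}}{\xi''(1)}\,\zeta\Big(1-\frac{\zeta}{p-1}\Big)^{r-2}.\label{ratio}
\end{gather}
For $r=p$ the right side is largest at $\zeta=1$. Hence
\begin{gather}
h\geqslant \Jv M^{p-1},\qquad \Jv^2=\xi''(1)\Big(\frac{p-1}{p-2}\Big)^{p-2},\label{Jv}
\end{gather}
with equality for $M>0$ exactly when $\zeta=1$. This deduction does not use the relation $\chi=\beta(1-q)$.

The marginal RS solutions have $M_\pm^2=q_\pm(p-2)/(p-1)$. They satisfy the first of the relations
\begin{gather}
\Jv M_\pm^p=\frac{p-2}{p-1}\,\frac{Tq_\pm}{1-q_\pm}\,,\qquad
\Jv M_*^p=\frac{(p-2)^2}{2(p-1)}\,T\,,\label{Mstar}
\end{gather}
and the second, in which $\qm$ replaces $q_\pm$, defines $M_*(T)$. Thus $M_-\leqslant M_*\leqslant M_+$, with equality only at $T=\Tm$. For $T>\Tm$ we set $q_\pm=M_\pm=M_*=0$.

We now define an equation of state $H_T(M)$, an overlap $q=q_T(M)$ and an energy $\cE$, on two branches.
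\begin{itemize}
\item On the \emph{RS branch} $M_+\leqslant M<1$, the overlap $q\geqslant q_+$ and the field $h=H_T(M)$ solve (\ref{RS}), and $\cE=\sqrt{\xi'(q)(q-M^2)}$.
\item On the \emph{glassy branch} $0\leqslant M\leqslant M_+$, we put $q=q_+$, $H_T(M)=\Jv M^{p-1}$ and $\cE=\big[2q\sqrt{\xi''(q)}-\Jv M^p\big]/p$.
\end{itemize}
The definitions agree at $M_+$, and $H_T$ increases strictly and continuously from $0$ to $\infty$. The associated constrained free energy has the TAP form \cite{kpv}
\begin{gather}
f_T(M)=-\cE-\frac T2\ln(1-q)-\frac\beta2\,\omega(q)\,,\qquad \omega(q)=\xi(1)-\xi(q)-(1-q)\xi'(q)\:.\label{f}
\end{gather}

\begin{lemma}\label{path}
We have $f_T'=H_T$. Further, let $M>M_*(T)$ and $h=H_T(M)$. For $\ell\geqslant0$ put
\begin{gather*}
T_\ell=Te^{p\ell},\qquad h_\ell=he^{(p-1)\ell},\qquad M_\ell=H_{T_\ell}^{-1}(h_\ell)\,,\\
\mu_\ell=\psi_{T_\ell}\big(q_{T_\ell}(M_\ell)\big),\qquad
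\Phi(\ell)=\beta_\ell\big[f_{T_\ell}(M_\ell)-h_\ell M_\ell\big]\:.
\end{gather*}
Then $\mu_\ell$ is continuous, $\Phi'(\ell)=\beta_\ell\mu_\ell-1$, and $\Phi(\ell)\to0$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}
Regard $\cE$ as a function of $q$ and $M$. On either branch $2\partial_q\cE=\lambda$ and $\partial_M\cE=-H_T(M)$. So (\ref{f}) is stationary in $q$, and $f_T'=H_T$.

The branches join continuously for $T<\Tm$, so a discontinuity along the path could occur only at $T_\ell=\Tm$. If $T\leqslant\Tm$, then (\ref{Jv}) gives $h>\Jv M_*(T)^{p-1}$, and both sides scale by the same factor along the path. Since $M_*=M_+$ at $\Tm$, the path crosses $\Tm$ in the interior of the RS branch, where the solution is smooth.

By stationarity in $q$ and $M$, only the explicit dependence on $\ell$ contributes to $\Phi'$. Both forms of $\cE$ obey $\cE(a^2q,aM)=a^p\cE(q,M)$, whence $p\cE+hM=q\lambda$. Dropping the subscript $\ell$,
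\[
\Phi'=\beta(p\cE+hM+p\beta\omega)=\beta(q\lambda+p\beta\omega)=\beta\psi_T(q)-1\:.
\]
Finally $\beta$ and $\beta h$ tend to zero as $\ell\to\infty$, and hence so do $q$ and $\Phi$.
\end{proof}

To include the ferromagnetic coupling, put
\begin{gather}
j(M)=\frac{H_T(M)}{M^{r-1}}\,,\qquad \Jc(T)=\inf_{0<M<1}j(M)\,,\qquad \Upsilon(M)=H_T(M)-J_0M^{r-1},
\end{gather}
and for $h\geqslant0$ let $\Mh(h)$ be the largest root of $\Upsilon(M)=h$ in $[0,1)$.

\begin{lemma}\label{shape}
There is $M_\mathrm{sp}\in[0,1)$ such that $j$ is non-increasing below $M_\mathrm{sp}$ and has positive one-sided derivatives above it. For $T\leqslant\Tm$ we have $M_\mathrm{sp}=\Jc=0$ if $r<p$; $M_\mathrm{sp}=M_+$ and $\Jc=\Jv$ if $r=p$; and $M_\mathrm{sp}\geqslant M_+$ if $r>p$. If $J_0>\Jc(T)$, then $\Mh(0)>M_\mathrm{sp}$, and $\Upsilon$ is strictly increasing on $[M_1,1)$ for some $M_1<\Mh(0)$.
\end{lemma}

\begin{proof}
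On the glassy branch $j=\Jv M^{p-r}$. In the interior of the RS branch $\zeta<1$, and (\ref{ratio}) gives
\[
-2\frac{d\ln j}{d\ln q}=r-p+ab\,,\qquad a=p-2-\frac{2q}{1-q}\,,\qquad b=1-\frac{(r-2)\zeta}{p-1-\zeta}\:.
\]
If $r\leqslant p$ then $b>0$. The expression is then strictly decreasing for $q<\qm$ and negative for $q>\qm$. If $r>p$ then $b>-(r-p)/(p-2)$, so the expression is positive for $q\leqslant\qm$. For $q>\qm$ both $-a>0$ and $b$ increase, so it is positive while $b\leqslant0$ and strictly decreasing afterwards. As $j\to\infty$ at $M=1$, this proves the statements about $j$. The last statement follows by differentiating $\Upsilon=M^{r-1}(j-J_0)$.
\end{proof}

For $r\geqslant p$, this lemma and (\ref{Jv}) identify $\Jc(T)$ as the least coupling at which a zero-field RS ferromagnet with $\zeta\leqslant1$ exists. That is the spinodal line of \cite{gs}.

\section{Dynamics}

We first write the large $N$ dynamics as an equation in a Hilbert space. The construction is a form of the tree expansion for iterative algorithms \cite{jp}, and its justification uses Gaussian conditioning as in \cite{bolt,ams}.

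Let $\cS=\mathbb R\one\oplus\mathbb R\mathbf e\oplus L^2(\mathbb R_+)\oplus L^2(\mathbb R_+)$, with $\one$ and $\mathbf e$ unit vectors. The last three summands represent the initial condition and two independent thermal noises. Put $\cF_0=\cS$ and $\cF_{n+1}=\cS\oplus\Sym^{p-1}\cF_n$. The completion of this increasing union is a Hilbert space
\[
\cF=\cS\oplus\Sym^{p-1}\cF\:.
\]
It is an orthogonal sum of subspaces of fixed \emph{degree}: $\one$ has degree $0$, its complement in $\cS$ has degree $1$, and a symmetrized product has degree one more than the sum of the degrees of its factors.

Let $\eta(x)=\sqrt{\xi'(1)}\,x^{\otimes(p-1)}$, placed in the second summand. Let $A_x$ be the derivative of $\eta$ at $x$, and let $u(x)=\ip x{\eta(x)}$. From $\ip{\eta(x)}{\eta(y)}=\xi'(\ip xy)$ we obtain
\begin{gather}
\begin{gathered}
\nabla u(x)=\eta(x)+A_x^*x\,,\qquad A_x^*\eta(y)=\xi''(\ip xy)\,y\,,\qquad A_x^*\cS=0\,,\\
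A_x^*A_x=\xi''(|x|^2)\big[1+(p-2)\pi_x\big]\,,
\end{gathered}\label{A}
\end{gather}
where $\pi_x$ projects onto $x$. The limiting equation is
\begin{gather}
x(t)=x(0)+\int_0^t d(s)\,ds+w(t)\,,\qquad d=\nabla u(x)+\he\one-\mu x\:.\label{limit}
\end{gather}
Here $x(0)=M_0\one+\sqrt{1-M_0^2}\,\mathbf e$, $M=\ip x\one$ and $\mu=T+pu(x)+\he M$. The vector $w(t)$ is the function $\sqrt{2T(\cdot)}\,1_{[0,t]}$ in the first copy of $L^2$.

\begin{lemma}\label{largeN}
For every protocol, (\ref{limit}) has a unique solution, and $|x(t)|=1$. Inner products among $\one$, $\phi(t)$ and $\nabla u_N(\phi(t))$, at finitely many times, converge in probability to those among $\one$, $x(t)$ and $\nabla u(x(t))$. This holds jointly for a replica whose noise becomes independent after a given time, the new noise being placed in the second copy of $L^2$. All limiting magnetizations and overlaps are non-negative.
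\end{lemma}

\begin{proof}
Let $U_N$ and $U$ be the symmetric $p$-linear forms with diagonals $u_N$ and $u$. In any orthonormal basis the entries of $U_N$ are, up to symmetry, independent centred Gaussians of variance $O(1/N)$. A standard net argument gives $\|U_N\|\leqslant K$ with probability tending to one. Cut off both drifts outside the ball of radius $2$. They are then Lipschitz, uniformly in $N$, and the radial noise in (\ref{langevin}) has norm $O(N^{-1/2})$. By Gronwall's inequality it suffices to prove convergence for Euler schemes of fixed step. It will then follow that $|x(t)|=1$, so the cut-off is inactive.

A scheme uses a finite-dimensional space $\cS_0\subset\cS$. The initial condition and the Brownian increments define a random linear map $\iota:\cS_0\to\mathbb R^N$ that is asymptotically isometric. Orthonormalize the successive iterates in $\cF$, omitting dependent ones, to get $v_1,v_2,\ldots$. Put $V_n=\operatorname{span}(v_1,\ldots,v_n)$ and $W_n=\cS_0\oplus\Sym^{p-1}V_n$. By (\ref{A}) and induction, $V_n\subset W_{n-1}$. We claim that $\iota$ extends to an asymptotic isometry on $W_n$ with
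\[
\nabla u_N(\iota y)-\iota\nabla u(y)\to0\qquad(y\in V_n)\,,
\]
which depends on the disorder only through the values of $\nabla u_N$ on $\iota V_n$.

Assume this for $n-1$. Orthonormalize $\iota v_1,\ldots,\iota v_n$, which changes them by $o(1)$, and complete them to a basis. Conditionally on what has been used so far, the entries of $U_N$ with at least two indices $\geqslant n$ retain their Gaussian law. For $y\in V_n$ let $y'$ be its projection on $V_{n-1}$.

The part of $\nabla u(y)-\nabla u(y')$ orthogonal to $V_n$ is $\eta(y)-\eta(y')$. These vectors span $W_n\ominus W_{n-1}$ and have inner products $\xi'(\ip yz)-\xi'(\ip{y'}{z'})$. The corresponding parts at finite $N$ involve only unused entries, and are isotropic Gaussian vectors with the same covariances. They define $\iota$ on $W_n\ominus W_{n-1}$, and are asymptotically orthogonal to $\iota W_{n-1}$.

The parts along $V_n$ are determined by the entries with all indices $\leqslant n$. Those containing $n$ at most once converge by the induction hypothesis and polarization. The others are $O(N^{-1/2})$ for $U_N$. They vanish for $U$, because $u(y)=\ip y{\eta(y')}$ on $V_n$. This proves the claim, and with it the convergence of the schemes.

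Finally, consider the smallest convex cone that contains $\one$, $\mathbf e$ and the non-negative functions and is closed under $\eta$. Inner products within it are non-negative, and by (\ref{A}) it is preserved by $\nabla u$. For small step it therefore contains all the Euler iterates.
\end{proof}

Write $C(t,s)=\ip{x(t)}{x(s)}$, and define the response by $G(s,s)=1$ and
\begin{gather}
\partial_tG(t,s)=-\mu(t)G(t,s)+\int_s^t\Sigma(t,v)G(v,s)\,dv\,,\qquad \Sigma=\xi''(C)\,G\:.\label{G}
\end{gather}
After removing the factor $\exp(-\int_s^t\mu)$, iteration gives a series of non-negative terms, the $n$th at most $(4\xi''(1))^n(t-s)^{2n}/(2n)!$. So $G$ is positive, and $G(t,s)$ depends continuously on the restrictions of $\mu$ and $C$ to $[s,t]$. Moreover
\begin{gather}
x(t)=G(t,0)x(0)+\int_0^tG(t,s)\Big[\big(\eta(x(s))+\he(s)\one\big)ds+dw(s)\Big]\:.\label{rep}
\end{gather}
Indeed, by (\ref{A}) the difference $\delta$ of the two sides solves $\dot\delta=-\mu\delta+A_x^*\delta+\int_0^t\Sigma(t,v)\delta(v)\,dv$ with $\delta(0)=0$.

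Each contraction of $\cS$ extends uniquely to a contraction of $\cF$ commuting with $\eta$, and the extension respects products and adjoints. Let $\Pi_t$ extend the projection onto $\mathbb R\one\oplus\mathbb R\mathbf e\oplus L^2[0,t]\oplus0$, and let $\Theta$ extend the exchange of the two noises after time $t$. Since $\Pi_\infty\Theta\Pi_\infty=\Pi_t$, two replicas separated at time $t$ have overlap
\begin{gather}
Q_t(a,b)=\ip{x(t+a)}{\Theta x(t+b)}=\ip{\Pi_tx(t+a)}{\Pi_tx(t+b)}\geqslant0\:.
\end{gather}

We need two properties of the function $u$.

\begin{lemma}\label{energy}
If $m\in\cF$ has $|m|^2=q$ and $\ip m\one=M>0$, then $pu(m)\leqslant2q\sqrt{\xi''(q)}-\Jv M^p$.
\end{lemma}

\begin{proof}
For $0\leqslant a\leqslant1$ let $\Gamma_a$ multiply degree $n$ by $a^n$, so that $\Gamma_a\eta(m)=a\,\eta(\Gamma_am)$. Put
\[
y(a)=\ip m{\Gamma_am},\qquad k(a)=\ip{\eta(m)}{\Gamma_a\eta(m)}=a\,\xi'(y(a)),\qquad e(a)=\ip m{\Gamma_a\eta(m)}\:.
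\]
Then $y$ increases from $M^2$ to $q$, $k(0)=e(0)=0$ and $e(1)=u(m)$. Let $q_0=M^2(p-1)/(p-2)$ and $\nu(y)=\xi''(\max\{y,q_0\})^{-1/2}$. Since $d\Gamma_a/da$ is a positive operator,
\[
2e'\leqslant2\sqrt{k'y'}\leqslant\nu(y)k'+y'/\nu(y)\:.
\]
Integrate by parts, using $k\leqslant\xi'(y)$ and the fact that $\nu$ is non-increasing:
\[
2u(m)\leqslant\nu(M^2)\xi'(M^2)+\int_{M^2}^q\big(\nu\xi''+1/\nu\big)\,dy\:.
\]
The integrand is at least $2\sqrt{\xi''}$, with equality for $y\geqslant q_0$. So the right side minus $4q\sqrt{\xi''(q)}/p$ is at most its value at $q=q_0$. That value is $-2M^2\sqrt{\xi''(q_0)}/p=-2\Jv M^p/p$.
\end{proof}

\begin{lemma}\label{stable}
Suppose that $m_n\in\cF$ satisfy $|m_n|^2\to q<1$, $\ip{m_n}\one\to M$ and $\nabla u(m_n)+h\one-\lambda m_n\to0$, with $\chi$, $\lambda$ and $\zeta$ evaluated at $q$. If $\zeta<1$, then (\ref{RS}) holds.
\end{lemma}

\begin{proof}
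By (\ref{A}),
\[
(1-\chi A_m^*)\big(m-\chi\eta(m)-\chi h\one\big)=\big[1+\chi^2\xi''(|m|^2)\big]m-\chi\nabla u(m)-\chi h\one\,,
\]
and the right side tends to zero along $m_n$. It suffices to bound $(1-\chi A_{m_n})^{-1}$ uniformly for large $n$. For then $m_n-\chi\eta(m_n)-\chi h\one\to0$, which gives (\ref{RS}).

We may assume $m\neq0$. By (\ref{A}), $A_m=\sqrt{\xi''(|m|^2)}\,W(1+\theta\pi_m)$, where $W$ is an isometry and $\theta=\sqrt{p-1}-1$. For complex $|z|<1$,
\[
1-zW(1+\theta\pi_m)=(1-zW)(1-R_z)\,,\qquad R_z=\theta z(1-zW)^{-1}W\pi_m\:.
\]
The operator $R_z$ has rank at most one. Put $\Delta(z)=1-\operatorname{tr}R_z$. A zero of $\Delta$ would give a non-zero eigenvalue of $A_m$. There is none, because $A_m$ raises the lowest degree present in a vector.

On a disc $|z|\leqslant z_0<1$ we have $|\Delta|\leqslant\Delta_0=1+\theta/(1-z_0)$. So $\ln(\Delta_0/|\Delta|)$ is non-negative and harmonic there, and equals $\ln\Delta_0$ at the origin. Harnack's inequality bounds $|\Delta|$ below on each smaller disc, uniformly in $m$. Now use $(1-R_z)^{-1}=1+R_z/\Delta(z)$ at $z=\chi\sqrt{\xi''(|m_n|^2)}\to\sqrt\zeta<1$.
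\end{proof}

Next we introduce the second law. Let $\mathbb E$ be the disorder average conditional on $\|U_N\|\leqslant K$. Let $\rho_t$ be the density of $\phi(t)$, given the disorder, with respect to the uniform probability measure. Write $\gs$ for the gradient on the sphere of radius $\sqrt N$ in the unnormalized Euclidean norm $\|\cdot\|$. The entropy, dissipation rate and free energy per spin are
\begin{gather}
\begin{gathered}
S(t)=\limsup_{N\to\infty}\frac{-1}N\,\mathbb E\!\int\!\rho_t\ln\rho_t\,,\qquad
\sigma(t)=\liminf_{N\to\infty}\frac{T^2}N\,\mathbb E\!\int\!\rho_t\big\|\gs\ln(\rho_te^{\beta\cH})\big\|^2,\\
F=-u-hM-J_0M^r/r-TS\:.
\end{gathered}
\end{gather}
We have $S\leqslant0$ and $S(0)=\frac12\ln(1-M_0^2)$. The Fokker--Planck entropy identity and Fatou's lemma give, on any interval without jumps,
\begin{gather}
\big[\beta F\big]_{t_1}^{t_2}\leqslant-\int_{t_1}^{t_2}\Big[\frac{d\beta}{dt}\,u+\frac{d(\beta h)}{dt}\,M+\frac{d(\beta J_0)}{dt}\,\frac{M^r}r+\beta\sigma\Big]dt\:.\label{second}
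\end{gather}
In particular $S(t)$ is finite.

Suppose that the parameters are held fixed after time $t$, and let $\mathcal L$ and $P_\tau$ be the generator and semigroup. The sphere has non-negative Ricci curvature, and the Hessian of $\cH$ on it is bounded by $K$. Under these conditions the Bakry--\'Emery estimate $\|\gs P_\tau f\|\leqslant e^{K\tau}P_\tau\|\gs f\|$ holds \cite[Theorem 3.2.4]{bgl}. It shows that the derivative of the map $\phi\mapsto P_\tau\phi$ has norm at most $e^{K\tau}$. With the Cauchy--Schwarz inequality it also gives
\begin{gather}
\sigma(t+\tau)\leqslant e^{2K\tau}\sigma(t)\:.\label{growth}
\end{gather}
Integration by parts yields
\[
\int\rho\,(g\mathcal Lf-f\mathcal Lg)=-T\int\rho\,(g\gs f-f\gs g)\cdot\gs\ln(\rho e^{\beta\cH})\:.
\]
Take $g=1$ and $f=M$, $u_N$ or $\ip{P_a\phi}{P_b\phi}$, each of which has gradient $O(N^{-1/2})$. This bounds the time derivatives of the finite $N$ versions of $M$, $u$ and $Q_t(a,b)$. Taking $f=P_a\phi_i$ and $g=P_b\phi_i$ and averaging over $i$ bounds $(\partial_a-\partial_b)Q_t$ in the same way. We apply Cauchy--Schwarz, integrate, and let $N\to\infty$. For $s,a,b\in[0,L]$ the result is
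\begin{gather}
|M(t+s)-M(t)|+|\mu(t+s)-\mu(t)|+|Q_{t+s}(a,b)-C(t+a+b,t)|\leqslant K_L\sqrt{\sigma(t)}\,,\label{tti}
\end{gather}
where $K_L$ does not depend on the history before $t$.

We can now classify the states of small dissipation.

\begin{proposition}\label{states}
Take a sequence of protocols and times $t_n$ with $\sigma(t_n)\to0$. Suppose the parameters at $t_n$ converge to $(T,h,J_0)$ with $T>0$, and hold them fixed after $t_n$. Along a subsequence,
\[
M(t_n)\to M,\quad \mu(t_n)\to\mu,\quad C(t_n+\tau,t_n)\to c(\tau),\quad G(t_n+\tau,t_n)\to-\beta c'(\tau)\:.
\]
The function $c$ is determined by $T$ and $\mu$, and decreases to a plateau $q<1$ with $\mu=\psi_T(q)$. With $\he=h+J_0M^{r-1}$, one of the following holds:
\begin{itemize}
\item[(a)] $M\geqslant M_+$, $q=q_T(M)$ and $H_T(M)=\he$;
\item[(b)] $T\leqslant\Tm$, $q=q_+$, $M\leqslant M_+$ and $\Jv M^{p-1}\leqslant\he$;
\item[(c)] $T\leqslant\Tm$, $q<q_-$, $M\leqslant M_-$, $\Jv M^{p-1}\leqslant\he$ and $\mu\leqslant\psi_T(q_+)$.
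\end{itemize}
In all cases
\begin{gather}
H_T(M)\leqslant\he\,,\qquad \mu\leqslant\psi_T\big(q_T(H_T^{-1}(\he))\big)\:.\label{two}
\end{gather}
\end{proposition}

\begin{proof}
\emph{The stationary regime.} The drift $d$ is bounded and H\"older continuous after $t_n$, uniformly in $n$. Hence $\partial_aQ_t(a,b)=\ip{\Pi_td(t+a)}{x(t+b)}$ is bounded and equicontinuous in $(a,b)$. By (\ref{tti}), along a subsequence $Q_{t_n+s}(a,b)\to c(a+b)$ locally uniformly, together with its $a$-derivative. Also $M(t_n+s)$ and $\mu(t_n+s)$ tend to constants. Therefore $G(t_n+s+\tau,t_n+s)$ tends to the solution $\gamma(\tau)\geqslant0$ of
\begin{gather}
\gamma'(\tau)=-\mu\gamma(\tau)+\int_0^\tau\xi''(c(v))\gamma(v)\gamma(\tau-v)\,dv\,,\qquad\gamma(0)=1\:.\label{gamma}
\end{gather}
For $t_n<s<t$, equations (\ref{limit}) and (\ref{rep}) give
\[
\partial_sC(t,s)=\ip{x(t)}{d(s)}+2TG(t,s)=\partial_aQ_s(0,t-s)+2TG(t,s)\:.
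\]
Integrating and passing to the limit, we find $-c'=c'+2T\gamma$, that is $\gamma=-\beta c'$. With $c(0)=1$, this closes (\ref{gamma}), which then has a unique solution. Since $c\geqslant0$ and $\gamma(0)=1$, the function $c$ decreases to some $q\in[0,1)$, and $\int_0^\infty\gamma=\chi$.

Put $X(\tau)=\int_0^\tau\gamma=\beta(1-c(\tau))$. Integration of (\ref{gamma}) gives
\[
\gamma(\tau)=1-\mu X(\tau)+\int_0^\tau\xi''(c(v))\gamma(v)X(\tau-v)\,dv\:.
\]
The right side converges as $\tau\to\infty$, and its limit is zero because $\gamma$ is integrable. This says that $\mu=\psi_T(q)$. Using instead $\gamma\geqslant0$ and $X(\tau-v)\leqslant X(\tau)$, we get $\mu\leqslant\psi_T(c(\tau))$. Thus
\begin{gather}
\mu=\psi_T(q)=\min_{[q,1)}\psi_T\:.\label{plateau}
\end{gather}
It follows that $\zeta\leqslant1$, and that $\zeta=1$ only if $T\leqslant\Tm$ and $q=q_+$.

\emph{The TAP equation.} Put $m(s)=\Pi_{t_n}x(s)$. Projecting (\ref{rep}) and using (\ref{A}) gives
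\[
\nabla u(m(s))=\eta(m(s))+\int_0^s\xi''(\ip{m(s)}{m(v)})G(s,v)m(v)\,dv\,,
\]
and the same formula holds with $x$ in place of $m$. For $v\leqslant t_n$ we have $\ip{m(s)}{m(v)}=C(s,v)$. So when we project (\ref{limit}), the history before $t_n$ cancels, and for $s>t_n$
\begin{gather}
\dot m=\nabla u(m)+\he\one-\mu m+\int_{t_n}^s\big[\xi''(C(s,v))-\xi''(\ip{m(s)}{m(v)})\big]G(s,v)m(v)\,dv\:.\label{mdot}
\end{gather}
Write $s=t_n+a$ and $v=s-\tau$. As $n\to\infty$ the kernel tends to $[\xi''(c(\tau))-\xi''(c(2a-\tau))]\gamma(\tau)$. This is dominated by $K\gamma(\tau)$, and as $a\to\infty$ its integral tends to
\[
\beta[\xi'(1)-\xi'(q)]-\chi\xi''(q)=\mu-\lambda\:.
\]
Also $|m(t_n+a)-m(t_n+b)|^2\to c(2a)+c(2b)-2c(a+b)$, which vanishes as $a,b\to\infty$. Now integrate (\ref{mdot}) over $L\leqslant a\leqslant L+1$, and let first $n$ and then $L$ tend to infinity. A diagonal choice among the vectors $m(t_n+L)$ gives a sequence $m_k$ with
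\begin{gather}
|m_k|^2\to q\,,\qquad\ip{m_k}\one\to M\,,\qquad\nabla u(m_k)+\he\one-\lambda m_k\to0\:.\label{tap}
\end{gather}

\emph{The alternatives.} If $\zeta<1$, Lemma~\ref{stable} gives the RS equations in the field $\he$. For $q\geqslant q_+$ this is (a). Otherwise $q<q_-$, and (c) follows from the monotonicity of $M$ in $q$, from (\ref{Jv}) and from (\ref{plateau}).

If $\zeta=1$, then $q=q_+$ and $\lambda=2\sqrt{\xi''(q)}$. The inner product of (\ref{tap}) with $m_k$ gives $pu(m_k)\to2q\sqrt{\xi''(q)}-\he M$. Lemma~\ref{energy} then yields $\Jv M^{p-1}\leqslant\he$, the case $M=0$ being trivial. Finally, the projection of (\ref{rep}) shows that
\[
|m(s)|^2-M(s)^2\geqslant\int_0^s\!\!\int_0^sG(s,v)G(s,v')\,\xi'(\ip{m(v)}{m(v')})\,dv\,dv'\:.
\]
The integrand is non-negative. Keeping only $v,v'\geqslant t_n$ and taking the same limits, we get $q-M^2\geqslant\chi^2\xi'(q)=q/(p-1)$. So $M\leqslant M_+$, which completes (b).

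In each case (\ref{two}) follows, because $\psi_T$ increases on $[q_+,1)$.
\end{proof}

The second inequality in (\ref{two}) controls the work done along the path of Lemma~\ref{path}. This lets us bound the free energy of a state without computing its entropy.

\begin{proposition}\label{bound}
For every protocol, every time $t$ and every $T>0$ such that $M(t)>M_*(T)$,
\begin{gather}
-u(x(t))-TS(t)\geqslant f_T(M(t))\:.
\end{gather}
\end{proposition}

\begin{proof}
By (\ref{rep}), $M(t)<1$. Put $h=H_T(M(t))$ and fix $L,\delta>0$. Replace the protocol after time $t$ by $J_0=0$ and the path $(T_\ell,h_\ell)$, $0\leqslant\ell\leqslant L$, traversed at constant speed $\dot\ell=\kappa$.

We claim that, for $\kappa$ small enough, every state produced by a protocol whose current parameters lie on this path satisfies
\begin{gather}
\mu\leqslant\mu_\ell+\delta+\sigma/\kappa\:.\label{mubound}
\end{gather}
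Otherwise there would be violations with $\kappa\to0$. As $\mu$ is bounded, they would have $\sigma\to0$ and $\mu>\mu_\ell+\delta$. This contradicts (\ref{two}) and the continuity of $\mu_\ell$.

Along the path, the negative of the integrand in (\ref{second}) is
\[
\kappa\beta(pu+hM)-\beta\sigma=\kappa(\beta\mu-1)-\beta\sigma\leqslant\kappa\big[\Phi'(\ell)+\beta\delta\big]\,,
\]
by (\ref{mubound}) and Lemma~\ref{path}. Hence
\[
(\beta F-\Phi)\big|_{\ell=0}\geqslant(\beta F-\Phi)\big|_{\ell=L}-\frac{\delta}{pT}\geqslant-\beta_L(K+h_L)-\Phi(L)-\frac\delta{pT}\,,
\]
where we used $S\leqslant0$ and $|u|\leqslant K=\sqrt{\xi'(1)}$. Letting $\delta\to0$ and $L\to\infty$ gives $\beta F\geqslant\Phi$ at $\ell=0$, which is the assertion.
\end{proof}

\section{Results and interpretation}

A \emph{demagnetization from $h_0$ to $h$ at rate $\kappa$} is a protocol in which $T$ and $J_0$ are constant, $M_0=\Mh(h_0)$, and the field decreases continuously from $h_0$ to $h$ with $|\dot h|\leqslant\kappa$ and then stays at $h$. Recall that $\Mh(h)$ is the largest root of
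\begin{gather}
H_T(M)=h+J_0M^{r-1}.
\end{gather}

\begin{theorem}\label{main}
Let $T>0$, $h\geqslant0$ and $J_0\geqslant0$.
\begin{itemize}
\item[(i)] Every protocol that ends at these values has $\limsup_{t\to\infty}M(t)\leqslant\Mh(h)$.
\item[(ii)] Suppose that $J_0=0$ or $J_0>\Jc(T)$, and that $\Mh(h)>M_*(T)$. For each $\varepsilon>0$ and each sufficiently large $h_0$ there is $\kappa>0$ such that every demagnetization from $h_0$ to $h$ at rate $\kappa$ satisfies
\[
|M(t)-\Mh(h(t))|<\varepsilon\qquad\text{for all }t\geqslant0\:.
\]
\item[(iii)] In (ii), let $\Mh(h)\neq M_+$ and let $\varepsilon$ be small enough. Then $C(t+\tau,t)\to c(\tau)$ and $G(t+\tau,t)\to-\beta c'(\tau)$ as $t\to\infty$. If $\Mh(h)>M_+$, then $M(t)\to\Mh(h)$ and $c(\infty)$ is the RS overlap. If $\Mh(h)<M_+$, the final state is glassy, in the sense that $c(\infty)$ is the marginal overlap $q_+$ and the RS equations fail.
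\end{itemize}
\end{theorem}

\begin{proof}
(i) Once the parameters are constant, (\ref{second}) and $S\leqslant0$ show that $\sigma$ is integrable. By (\ref{growth}), $\sigma(t)\to0$. By (\ref{two}), every limit point of $M(t)$ satisfies $\Upsilon(M)\leqslant h$, and so $M\leqslant\Mh(h)$.

(ii) Choose $M_1\in(M_*,\Mh(h))$ such that $\Upsilon$ increases strictly on $[M_1,1)$. This is possible by Lemma~\ref{shape}, or trivially if $J_0=0$. Then $\Mh$ is continuous and increasing on $[h,\infty)$. We may take $\varepsilon<\Mh(h)-M_1$. Put
\[
Y_h(M)=f_T(M)-hM-J_0M^r/r\,,\qquad D(t)=F(t)-Y_{h(t)}\big(\Mh(h(t))\big)\:.
\]
If $|M(t)-\Mh(h(t))|=\varepsilon$ at some time, then $M(t)>M_1$. Proposition~\ref{bound} gives $F(t)\geqslant Y_{h(t)}(M(t))$. Since $Y_h'=\Upsilon-h$, at such a time
\begin{gather}
D(t)\geqslant D_\varepsilon=\frac\varepsilon2\inf_{M_1\leqslant M<1-\varepsilon/2}\big[\Upsilon(M+\varepsilon/2)-\Upsilon(M)\big]>0\:.\label{barrier}
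\end{gather}
The constant $D_\varepsilon$ does not depend on $h_0$. By continuity it suffices to show that $D(t)<D_\varepsilon$ at all times.

Initially $u=0$, so with $q=q_T(M_0)$,
\[
D(0)=\cE+\frac\beta2\,\omega(q)+\frac T2\ln\frac{1-q}{1-M_0^2}\:.
\]
As $h_0\to\infty$ we have $q\to1$ on the RS branch, where $\cE=\chi\xi'(q)$ and $1-M_0^2=(1-q)(1+\beta\chi\xi'(q))$. So $D(0)\to0$. Fix $h_0$ with $D(0)<D_\varepsilon/2$, and put $\delta=D_\varepsilon/2h_0$.

The argument that gave (\ref{mubound}), applied to the first inequality in (\ref{two}), provides $\kappa>0$ such that
\[
M\leqslant\Mh(h')+\delta+\sigma/\kappa
\]
for every protocol whose current parameters are $(T,h',J_0)$ with $h\leqslant h'\leqslant h_0$. The derivative of $Y_h(\Mh(h))$ is $-\Mh(h)$. Hence (\ref{second}) gives
\[
D(t)\leqslant D(0)+\int_0^t\Big[|\dot h|\big(M-\Mh(h(s))\big)-\sigma\Big]ds\leqslant D(0)+\delta h_0<D_\varepsilon\:.
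\]

(iii) As in (i), Proposition~\ref{states} applies to every sequence $t_n\to\infty$. All limit points have $M>M_*\geqslant M_-$, which excludes (c). If $\Mh(h)>M_+$ and $\varepsilon$ is small, only (a) remains. Then $\Upsilon(M)=h$ with $M>M_1$, so $M=\Mh(h)$. If $\Mh(h)<M_+$, only (b) remains. There $M<M_+$ and $q=q_+$, which is incompatible with (\ref{RS}). In either case $q$, and hence $\mu$ and $c$, are the same along all subsequences.
\end{proof}

For $J_0=0$ and $T<\Tm$, the theorem gives the descending magnetization curve of the $p$-spin glass itself:
\begin{gather}
M=(h/\Jv)^{1/(p-1)}\qquad\text{for}\quad \Jv M_*^{p-1}<h\leqslant\Jv M_+^{p-1}.\label{law}
\end{gather}
In this range $M$ depends only on the field, and the plateau only on the temperature. Parisi and Toulouse \cite{pt} proposed such behaviour for the equilibrium Sherrington--Kirkpatrick model. Here it holds exactly, out of equilibrium, in the limit of slow ramps.

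Setting $h=0$ gives the dynamic phase diagram. ``Slow demagnetization'' refers to the protocols of Theorem~\ref{main}(ii) with $\varepsilon$ small.

\begin{theorem}\label{phase}
Let $T>0$ and let the final field be zero.
\begin{itemize}
\item[(i)] If $J_0<\Jc(T)$, then $M(t)\to0$ for every protocol ending at $(T,0,J_0)$.
\item[(ii)] If $J_0>\Jc(T)$, and $r\geqslant p$ or $T>\Tm$, then slow demagnetization leads to the RS ferromagnet, with $M(t)\to\Mh(0)>0$. For $r=p$ and $T\leqslant\Tm$ the boundary is the vertical line $\Jc=\Jv$.
\item[(iii)] Let $r<p$ and $T\leqslant\Tm$. If $J_0>\Jv M_+^{p-r}$, slow demagnetization leads to the RS ferromagnet. If
\begin{gather}
\Jv M_*(T)^{p-r}<J_0<\Jv M_+(T)^{p-r},\label{window}
\end{gather}
it leads to a glassy ferromagnet whose magnetization stays for ever within $\varepsilon$ of $(J_0/\Jv)^{1/(p-r)}$. No protocol exceeds this value at long times.
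\end{itemize}
\end{theorem}

\begin{proof}
In (i), $\Mh(0)=0$ and $M(t)\geqslant0$. In (ii), Lemma~\ref{shape} gives $\Mh(0)>M_\mathrm{sp}\geqslant M_+\geqslant M_*$. In (iii), $\Jc=0$, and $j$ is increasing and equals $\Jv M^{p-r}$ up to $M_+$. Theorem~\ref{main} now applies in each case.
\end{proof}

The three cases distinguished in \cite{gs} can be read from the equation $\Jv M^{p-1}=J_0M^{r-1}$. For $r>p$ its positive root is a maximum of $Y_0$. For $r=p$ and $J_0=\Jv$, the function $Y_0$ is flat along the whole glassy branch, which accounts for the vertical line. For $r<p$ the root is a minimum, however small $J_0$ may be.

It remains to compare with the MS solution \cite{cgg,hsn,gs}. That solution has overlaps $0\leqslant q_0<q_1=q_+$ and a total susceptibility $\bar\chi$, written $\beta(1-\overline q)$ in \cite{gs}. In our notation they obey
\begin{gather}
M=\bar\chi\he\,,\qquad q_0=M^2+\bar\chi^2\xi'(q_0)\,,\qquad
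\frac{\xi'(q_1)-\xi'(q_0)}{q_1-q_0}=\frac{\sqrt{\xi''(q_1)}}{\bar\chi}\:.\label{MS}
\end{gather}
The difference quotient equals $\xi'(1)\sum_{i=0}^{p-2}q_0^iq_1^{p-2-i}$. By the inequality of arithmetic and geometric means it exceeds $\sqrt{\xi''(q_0)\xi''(q_1)}$, so $\bar\chi^2\xi''(q_0)<1$. The argument for (\ref{Jv}), with $(q_0,\bar\chi)$ in place of $(q,\chi)$, then gives $\he>\Jv M^{p-1}$ for $M>0$. Thus the MS magnetization lies strictly below (\ref{law}).

The difference quotient is also at least $\xi''(q_1)/(p-1)$. A zero-field solution of (\ref{MS}) with $M>0$ has $\bar\chi J_0M^{r-2}=1$, and so requires
\begin{gather}
J_0\geqslant\frac{\sqrt{\xi''(\qm)}}{p-1}=\frac{p\,\Tm}{2(p-1)}
\end{gather}
at every temperature. The lower end of (\ref{window}), by contrast, is proportional to $T^{1-r/p}$. For $2\leqslant r<p$ and low $T$ there are therefore permanent glassy ferromagnets at couplings where the MS equations have none.

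\section{Conclusions}

We have bounded the long time magnetization of the spherical $p$-spin glass with an $r$-spin ferromagnetic coupling over all protocols, and have shown that slow demagnetization attains the bound under the hypotheses of Theorem~\ref{main}(ii). For $r\geqslant p$ this establishes the dynamic ferromagnetic boundary of \cite{gs} at all positive temperatures, leaving aside the behaviour on the line itself. For $r<p$ the glassy ferromagnet extends beyond the MS boundary at low temperature, and within (\ref{window}) its largest remanent magnetization is $(J_0/\Jv)^{1/(p-r)}$.

Some questions remain open. The proof gives no estimate of the ramp rate. It does not find the magnetization after a sudden quench into the glass, for which the MS solution may well be correct, and it does not describe the decay of correlations below the plateau. For $0<\Mh\leqslant M_*$ we have only the upper bound.

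There is a heuristic reason for the appearance of $M_*$. The law (\ref{law}) is what a continuous hierarchy of marginal time scales would give, with overlaps between $q_0=M^2(p-1)/(p-2)$ and $q_+$. The fluctuation-dissipation ratio of such a hierarchy is $T\xi'''/2(\xi'')^{3/2}$ (compare \cite{lang}). At $q_0$ this reaches one exactly when $M=M_*$, so at smaller magnetization the slowest modes would be colder than the bath.

\end{document}
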